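# Optimal Universality of the Feasible Subsystem Polytope, IIS-hypergraphs and the Number of Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how large an infeasible linear system must be for its feasible subsystems to reproduce a prescribed combinatorial structure. Every 0/1-polytope in $\mathbb R^d$ is affinely isomorphic to a face of the Feasible Subsystem polytope of a system with $O(2^{d/3})$ inequalities, and almost all need $\Omega(2^{d/3})$. More generally, if the number $m$ of inequalities, the number $n\le m$ of variables and the coefficient length $s$ all exceed a constant times $d$, the threshold for this universality is $mn\min\{s,n\log(2m/n)\}=\Theta(2^d)$. It follows that the largest separation complexity of a subset of $\{0,1\}^d$ is $\Theta(2^{d/3})$, which closes a gap left by Hrubeš and Talebanfard. It also follows that MAX FS cannot be compressed to $O(m^{3-\varepsilon})$ bits in polynomial time unless NP $\subseteq$ coNP/poly.

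Almost every clutter on $d$ nodes is a minor of an IIS-hypergraph with $2^{d/3+O(\log d)}$ nodes, and this is optimal up to the error term. Finally, for fixed $n\ge 8$ there are at least $(m!)^{2\lfloor n/2-2\rfloor^2-o(1)}$ combinatorial types of simple $n$-polytopes with $m$ labeled facets. Thus the quadratic exponent in the upper bounds of Goodman, Pollack and Alon has the right order.

**Key words.** Infeasible linear systems – Feasible Subsystem polytope – IIS-hypergraphs – 0/1-polytopes – separation complexity – number of polytopes

## 1 Introduction

Let $\Sigma:\{Ax\le b\}$ be an infeasible system with $A\in\mathbb R^{m\times n}$. The problem MAX FS asks for a largest feasible subsystem of $\Sigma$. Two objects record its combinatorics. The *IIS-hypergraph* has the inequalities as nodes and the inclusionwise minimal infeasible subsystems (IISs) as edges. The *Feasible Subsystem polytope* $P_{FS}(\Sigma)$ has the incidence vectors of the feasible subsystems as vertices. This paper studies the following question.

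**UNIVERSALITY:** *Given a nonempty set $X\subseteq\{0,1\}^d$, how small can $\Sigma$ be if $\operatorname{conv}X$ is affinely isomorphic to a face of $P_{FS}(\Sigma)$?*

Amaldi, Pfetsch and Trotter [3] found strong restrictions on both objects. For example, only two kinds of generalized antiwebs occur as induced subhypergraphs of IIS-hypergraphs. They asked which further facets $P_{FS}(\Sigma)$ can have. We show that no restriction survives the passage to faces. Moreover, the size needed is within a constant factor of what a counting argument forces.

Billera and Sarangarajan [8] proved that all 0/1-polytopes are faces of asymmetric traveling salesman polytopes. The closest quantitative result concerns the *separation complexity* $\operatorname{sep}(X)$. This is the least number of facets of a polytope having an affine image $P\subseteq\mathbb R^d$ with $P\cap\{0,1\}^d=X$. Hrubeš [12] related it to circuit lower bounds. Hrubeš and Talebanfard [13] proved
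$$2^{(1-o(1))d/3}\le\max_X\operatorname{sep}(X)\le O(2^{d/2}).$$
We prove that the maximum is $\Theta(2^{d/3})$, and that beating the exponent $1/2$ requires exponentially long coefficients.

Our construction stores many bits in each coefficient and recovers them by linear inequalities alone. Storing a table in the digits of a number is the bit extraction technique used for neural networks [6], where the decoding is nonconvex. Our convex decoder is a relative of the deformed products with large planar shadows [4] and of Yarotsky's expansion of the square function [19].

In [3], IIS-hypergraphs are also linked to vertex-facet incidences of polytopes, and our method applies to counting these. For fixed $n$, Goodman and Pollack [11] and Alon [1] showed that there are at most $(m!)^{O(n^2)}$ types of $n$-polytopes with $m$ labeled facets. Alon's exponent is $n^2+o(1)$. The best lower bound that we know of is $(m!)^{n-2-o(1)}$, due to Padrol, Philippe and Santos [17]. We obtain an exponent of $n^2/2-O(n)$.

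Section 2 contains the counting bounds. In Section 3 we construct the decoder, prove the universality theorem and derive its consequences. Section 4 treats clutters as minors of IIS-hypergraphs. There we find the exponent for almost all clutters, but only bounds on it for the worst case. Section 5 counts polytopes.

Below, $[d]=\{1,\dots,d\}$, logarithms are binary, and $\chi_S$ is the incidence vector of $S$. An equation counts as two inequalities. An *$(m,n,s)$-system* has at most $m$ inequalities, at most $n$ variables, and integer data of absolute value less than $2^s$. For $s=\infty$, arbitrary real data are allowed. For $m\ge n$ we put
$$\Lambda=\log(2m/n),\qquad K(m,n,s)=mn\min\{s,\,n\Lambda\}.$$

## 2 Counting IIS-hypergraphs and Faces

We need two known results.

**Theorem 1** (Motzkin, Fan; see [3, Theorem 1]). *A system $\{Ax\le b\}$ with $k$ inequalities is an IIS if and only if $\operatorname{rank}A=k-1$ and some $y>0$ satisfies $yA=0$ and $yb<0$.*

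**Theorem 2** (Warren [18], in the form given in [2]). *If $N\ge k$, then $N$ real polynomials of degree at most $D$ in $k$ variables have at most $(8eDN/k)^k$ sign patterns in $\{-,0,+\}^N$.*

The first part of the next lemma uses the method of [1, 11].

**Lemma 1.** *Let $m\ge n$. The $(m,n,s)$-systems have at most $2^{O(K(m,n,s))}$ different IIS-hypergraphs. For each such system, $P_{FS}(\Sigma)$ has at most $2^{O(mn\Lambda)}$ faces.*

*Proof.* After adding zero rows and columns, we may assume that $A$ is an $m\times n$ matrix. For finite $s$ there are only $2^{O(mns)}$ systems.

For any $s$, the signs of the minors of $(A\,|\,b)$ determine the IISs. Indeed, they determine the rank of every row submatrix $A_S$. If this rank is $|S|-1$, choose $|S|-1$ independent columns of $A_S$. Their signed maximal minors form a vector $y$ spanning the left kernel of $A_S$, and $yb_S$ is a signed minor of $(A\,|\,b)$. Theorem 1 then decides whether $S$ is an IIS.

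There are at most $\binom{m+n+1}{n+1}=2^{O(n\Lambda)}$ minors. They have degree at most $n+1$ in $m(n+1)$ variables, so Theorem 2 gives $2^{O(mn^2\Lambda)}$ sign patterns. This proves the first assertion.

Applied to the $m$ rows of $Ax-b$, Theorem 2 shows that $\Sigma$ has $N\le2^{O(n\Lambda)}$ maximal feasible subsystems. Let $w\in\mathbb R^m$ have positive part $w^+$. The face of $P_{FS}(\Sigma)$ on which $w$ is maximal is determined by the signs of the entries of $w$ and by the list of maximal feasible subsystems that maximize $w^+$. That list is determined by the signs of at most $N^2$ linear forms in $w^+$. Hence the number of nonempty faces is at most
$$3^m\bigl(8e(N^2+m)/m\bigr)^m=2^{O(mn\Lambda)}.\qquad\square$$

A system with $m$ inequalities can be rewritten in at most $m$ variables without changing its feasible subsystems: keep only a column basis of $A$. So there are at most $2^{O(m^3)}$ IIS-hypergraphs on $m$ nodes.

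## 3 Faces of the Feasible Subsystem Polytope

### 3.1 A decoding polytope

Let $q\ge2$ be an integer and let $B=4q$. For each *digit* $\delta\in\{0,\dots,q-1\}$ define the segment
$$\sigma_\delta=\{(\delta+t,\ t,\ \delta^2+2\delta t)\mid 0\le t\le 1/4\},$$
and let $T_q\subset\mathbb R^3$ be the convex hull of these segments. The endpoints of $\sigma_0$ and $\sigma_1$ are affinely independent. Thus $T_q$ is a 3-polytope with at most $2q$ vertices, and by Euler's formula it has fewer than $4q$ facets. Its facet inequalities can be written with integers of $O(\log q)$ bits.

**Lemma 2.** *Every $(u,t,v)\in T_q$ satisfies $v\ge u^2-t^2$. Equality holds exactly on the segments $\sigma_\delta$.*

*Proof.* Equality on the segments is immediate. Write an arbitrary point of $T_q$ as a convex combination $\sum_\delta\pi_\delta(u_\delta,t_\delta,v_\delta)$ with $(u_\delta,t_\delta,v_\delta)\in\sigma_\delta$. The pairwise formula for the variance gives
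$$v-u^2+t^2=\sum_{\delta>\delta'}\pi_\delta\pi_{\delta'}\bigl[(u_\delta-u_{\delta'})^2-(t_\delta-t_{\delta'})^2\bigr].$$
The bracket equals $(\delta-\delta')\bigl(\delta-\delta'+2(t_\delta-t_{\delta'})\bigr)$, which is at least $1/2$. So the sum is nonnegative, and it vanishes only if a single $\pi_\delta$ is nonzero. $\square$

Consequently, a number and its square determine all digits of that number through linear constraints.

**Lemma 3.** *Let $W=\sum_{\ell=0}^{L-1}\delta_\ell B^{-\ell}$, where the $\delta_\ell$ are digits. Put $u_L=0$, and consider the constraints*
$$(u_\ell,\ u_{\ell+1}/B,\ v_\ell)\in T_q\qquad(0\le\ell<L),\tag{1}$$
$$u_0=W,\qquad \sum_{\ell=0}^{L-1}B^{-2\ell}v_\ell=W^2.\tag{2}$$
*They have exactly one solution. In this solution, for every $\ell$ and every digit $\delta$, the value $v_\ell-2\delta u_\ell+\delta^2$ is zero if $\delta=\delta_\ell$ and at least $1/2$ otherwise.*

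*Proof.* For existence, define $u_\ell=\delta_\ell+u_{\ell+1}/B$ and $v_\ell=u_\ell^2-(u_{\ell+1}/B)^2$. Backward induction gives $0\le u_\ell<q$. So the $\ell$th triple in (1) lies on $\sigma_{\delta_\ell}$, and (2) holds by telescoping.

Conversely, every solution satisfies
$$\sum_{\ell=0}^{L-1}B^{-2\ell}\bigl(v_\ell-u_\ell^2+(u_{\ell+1}/B)^2\bigr)=W^2-u_0^2=0.$$
By Lemma 2 all summands vanish, and the $\ell$th triple lies on some segment $\sigma_{\delta'_\ell}$. Then $W=u_0=\sum_\ell\delta'_\ell B^{-\ell}$. Finite expansions in base $B$ are unique, so $\delta'_\ell=\delta_\ell$ for all $\ell$. This determines the solution.

Finally, with $t=u_{\ell+1}/B\in[0,1/4]$ we have
$$v_\ell-2\delta u_\ell+\delta^2=(\delta_\ell-\delta)^2+2(\delta_\ell-\delta)t,$$
which proves the last assertion. $\square$

### 3.2 Universality with optimal size

We arrange the truth table of $X$ as a $p\times R$ matrix. Each entry has $L$ digits, and each digit has $\kappa$ bits.

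**Proposition 1.** *Let $p,R,L,\kappa\in\{1,2,4,\dots\}$ satisfy $pRL\kappa=2^d$, and let $q=2^\kappa$. For every nonempty $X\subseteq\{0,1\}^d$ there is a polytope $Q_X$ whose projection $P_X$ onto the first $d$ coordinates satisfies $P_X\subseteq[0,1]^d$ and $P_X\cap\{0,1\}^d=X$. It has a description with*

- *$d+p+\kappa+2L$ variables,*
- *at most $4d+4+p+\kappa+4R+5qL$ inequalities, and*
- *integer data of at most $6L\kappa+O(\kappa+d)$ bits.*

*This description can be computed in time polynomial in $2^d$ and $q$.*

*Proof.* Split $x\in\mathbb R^d$ into blocks $x^1,x^2,x^3,x^4$ of lengths $\log p$, $\log R$, $\log L$ and $\log\kappa$. Let $i,j,\ell,k$ range over the 0/1-vectors of these respective lengths. We also read them as integers, starting from zero.

For a 0/1-vector $a$, put
$$h_a(z)=\sum_{e:\,a_e=0}z_e+\sum_{e:\,a_e=1}(1-z_e).$$
This affine function vanishes at $a$ and is at least $1$ at every other 0/1-vector.

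Let $\delta_\ell(i,j)$ be the digit whose $k$th bit is $1$ exactly when $(i,j,\ell,k)\in X$, and let
$$W_{ij}=\sum_\ell\delta_\ell(i,j)B^{-\ell}\in[0,q].$$
The variables are $x$, $\lambda\in\mathbb R^p$, $\mu\in\mathbb R^\kappa$ and $u,v\in\mathbb R^L$. The polytope $Q_X$ is defined by $0\le x\le1$, by (1), and by the following constraints:
$$\lambda,\mu\ge0,\qquad\sum_i\lambda_i=\sum_k\mu_k=1,\qquad\sum_i\lambda_i\,i=x^1,\qquad\sum_k\mu_k\,k=x^4;\tag{3}$$
$$\Bigl|u_0-\sum_iW_{ij}\lambda_i\Bigr|\le q\,h_j(x^2),\qquad\Bigl|\sum_\ell B^{-2\ell}v_\ell-\sum_iW_{ij}^2\lambda_i\Bigr|\le q^2h_j(x^2)\qquad\text{for all }j;\tag{4}$$
$$\sum_{k:\ \text{bit }k\text{ of }\delta\text{ is }0}\mu_k\ \le\ 2(v_\ell-2\delta u_\ell+\delta^2)+h_\ell(x^3)\qquad\text{for all }\ell\text{ and all digits }\delta.\tag{5}$$
The last two equations in (3) are vector equations. All variables are bounded, and the stated counts follow by inspection. The denominators in (4) divide $B^{2L}\le2^{6L\kappa}$, which gives the bound on the data.

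Now fix a 0/1-vector $x=(i^*,j^*,\ell^*,k^*)$. A vertex of a cube is not a convex combination of other vertices. So (3) says that $\lambda$ and $\mu$ are the unit vectors indexed by $i^*$ and $k^*$.

For $j=j^*$, the constraints (4) become (2) with $W=W_{i^*j^*}$. Hence $(u,v)$ must be the solution given by Lemma 3. This solution also satisfies (4) for $j\ne j^*$, because all $W_{ij}$ lie in $[0,q]$.

It remains to examine (5), whose left side is $0$ or $1$. By Lemma 3, its right side is at least $1$ unless $\ell=\ell^*$ and $\delta=\delta_{\ell^*}(i^*,j^*)$. In that case the right side is $0$. Thus (5) holds exactly when bit $k^*$ of this digit is $1$, that is, when $x\in X$. $\square$

**Theorem 3.** *There are absolute constants $C,c>0$ such that the following holds whenever $m\ge n\ge Cd$ and $Cd\le s\le\infty$.*

*i. If $K(m,n,s)\ge C2^d$, then for every nonempty $X\subseteq\{0,1\}^d$ there is an infeasible $(m,n,s)$-system $\Sigma$ with integer data such that $\operatorname{conv}X$ is affinely isomorphic to a face of $P_{FS}(\Sigma)$. The isomorphism is a coordinate projection. The face is cut out by IIS-inequalities and bounds $y_e\le1$.*

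*ii. If $K(m,n,s)\le c2^d$, then for at most $2^{2^{d-1}}$ of the $2^{2^d}$ sets $X$ is $\operatorname{conv}X$ affinely isomorphic to a face of $P_{FS}(\Sigma)$ for some $(m,n,s)$-system $\Sigma$.*

*Proof.* i. If $m>n2^d$, replace $m$ by $n2^d$. The hypotheses still hold, so we may assume $\Lambda\le d+1$. Choose $p,R,L,\kappa$ as the largest powers of two with
$$p\le\frac n{100},\qquad R\le\frac m{100},\qquad L\le\frac{\min\{n,s/\Lambda\}}{100},\qquad\kappa\le\Lambda.$$
For large $C$ all four bounds are at least $1$, and
$$pRL\kappa\ge\frac{K(m,n,s)}{16\cdot10^6}\ge2^d.$$
Halve factors larger than $1$ until the product equals $2^d$.

Since $q\le2m/n$, we have $qL\le m/50$. The description in Proposition 1 therefore has at most $0.15m+O(d)$ inequalities and $0.03n+O(d)$ variables, with data of at most $0.06s+O(d)$ bits. Let $\Sigma$ consist of this description and the $2d$ *choice inequalities*
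$$x_e\le0,\qquad x_e\ge1\qquad(e\in[d]).$$
For large $C$ this is an $(m,n,s)$-system.

Each pair of choice inequalities is an IIS. If $y_e^0,y_e^1$ are the corresponding coordinates, then $y_e^0+y_e^1\le1$ is valid for $P_{FS}(\Sigma)$. Let $F$ be the face on which these $d$ inequalities are tight and all other coordinates equal $1$.

A vertex of $F$ corresponds to a feasible subsystem that contains the description of $Q_X$ and one inequality from each pair. Since $0\le x\le1$ on $Q_X$, such a subsystem forces $x=y^1$. It is feasible exactly when $y^1\in X$. Hence $y\mapsto y^1$ maps $F$ bijectively onto $\operatorname{conv}X$.

ii. Take $c\le1$. Then $m\le2^d$, so $\Lambda\le d+1\le s$ and $mn\Lambda\le K:=K(m,n,s)$. The IIS-hypergraph determines $P_{FS}(\Sigma)$. By Lemma 1, at most $2^{O(K)}$ polytopes occur as faces.

An affine isomorphism from a given polytope onto some $\operatorname{conv}X$ is determined by the images of at most $d+1$ vertices, and these images are 0/1-vectors. So each face accounts for at most $2^{d(d+1)}\le2^K$ sets $X$. The total $2^{O(K)}$ is at most $2^{2^{d-1}}$ when $c$ is small. $\square$

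For example, with coefficients of $O(d)$ bits the least possible number of inequalities is $\Theta(\sqrt{2^d/d})$. Longer coefficients reduce it until their length reaches the order $2^{d/3}$. Beyond that point, even arbitrary real numbers save at most a constant factor.

### 3.3 Separation complexity and compression of MAX FS

**Corollary 1.** *Every nonempty $X\subseteq\{0,1\}^d$ has $\operatorname{sep}(X)=O(2^{d/3})$, and $\operatorname{conv}X$ is affinely isomorphic to a face of $P_{FS}(\Sigma)$ for a system with $O(2^{d/3})$ inequalities. For all but a fraction $o(1)$ of the sets $X$, both bounds are optimal up to a constant factor.*

*Proof.* We have $K(m,m,\infty)=m^3$, and a system with $m$ inequalities needs at most $m$ variables. So the assertions on faces follow from Theorem 3. For the upper bound on $\operatorname{sep}(X)$, apply Proposition 1 with $\kappa=1$ and $p,R,L\le2^{\lceil d/3\rceil}$.

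Conversely, suppose $\operatorname{sep}(X)=r$. Describe the corresponding polytope by $r$ inequalities in coordinates on its affine hull, and regard $x$ as an affine function of these coordinates. Add $0\le x\le1$ and the choice inequalities. As in the proof of Theorem 3, this realizes $\operatorname{conv}X$ as a face, using $r+4d$ inequalities. The lower bound for faces thus transfers to $r$. $\square$

For an algorithmic consequence we use the following case of the cross-composition theorem of Bodlaender, Jansen and Kratsch [9], which builds on [10].

*Suppose a polynomial-time algorithm turns any $t$ instances of SAT, each of length $N$, into one instance of a parameterized problem with parameter at most $t^{1/3}N^{O(1)}$. Suppose the output is positive exactly when some input is satisfiable. Then, unless NP $\subseteq$ coNP/poly, there is no $\varepsilon>0$ for which instances with parameter $k$ can be reduced in polynomial time to instances of some decision problem with $O(k^{3-\varepsilon})$ bits.*

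**Theorem 4.** *Let $\varepsilon>0$. Unless NP $\subseteq$ coNP/poly, no polynomial-time algorithm reduces the decision version of MAX FS, with integer data and $m$ inequalities, to instances of any decision problem with $O(m^{3-\varepsilon})$ bits.*

*Proof.* Given $t$ formulas of length $N$, repeat some of them so that $t=2^d$. Index them by $x\in\{0,1\}^d$. For $k\in[N]$, let $X_k\subseteq\{0,1\}^{d+1}$ consist of the pairs $(x,z_k)$ in which $z_k$ is the $k$th bit of formula $x$. Impose $(x,z_k)\in P_{X_k}$ for all $k$, using separate auxiliary variables and the parameters of Corollary 1. This takes polynomial time and $O(Nt^{1/3})$ inequalities.

A Boolean circuit of size $N^{O(1)}$ checks whether an assignment satisfies the formula encoded by $z$. Introduce variables for the assignment and the gates. Express the gates and an accepting output by linear inequalities that are correct on 0/1-values.

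Let $D$ be the total number of variables for $x$, $z$, the assignment and the gates. Give each of them the bounds $0$ and $1$ and a pair of choice inequalities. The resulting system has $m\le t^{1/3}N^{O(1)}$ inequalities.

Every feasible subsystem omits at least one inequality from each of the $D$ pairs. One with $m-D$ inequalities therefore satisfies all other constraints at 0/1-values of these $D$ variables. It exists exactly when some formula is satisfiable. $\square$

## 4 Clutters as Minors of IIS-hypergraphs

Let $H$ be a nonempty clutter of nonempty subsets of $[d]$. A set is *stable* if it contains no edge of $H$. A *model* of $H$ is a linear system with one inequality for each node and some further *mandatory* inequalities. We require that a set $S\subseteq[d]$, together with all mandatory inequalities, is feasible exactly when $S$ is stable. Equivalently, $H$ is the minor of the IIS-hypergraph obtained by contracting the mandatory nodes.

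Let $r(H)$ be the least number of mandatory inequalities in a model. Corollary 1 does not bound $r(H)$ directly, because it uses a second inequality to express the absence of each node.

### 4.1 Programs

A *program* is a linear system in $x\in[0,1]^d$ and auxiliary variables. Its *size* is the number of inequalities, not counting the bounds on $x$. It *accepts* $S\subseteq[d]$ if it has a solution with $x_e=1$ for all $e\in S$, and *rejects* $S$ otherwise. Subsets of accepted sets are accepted. Programs are a form of the monotone linear programs of [16].

If a program of size $r$ accepts exactly the stable sets, then $r(H)\le r+2d$. To see this, use $x_e\ge1$ as the inequality of node $e$.

**Lemma 4.** *Given programs of sizes $r_1,\dots,r_k$, the intersection and the union of their accepted families are each the accepted family of a program of size $\sum_j(r_j+O(d))$.*

*Proof.* Write the programs in separate variables as $A_j(x^j,z^j)\le b_j$. For the intersection, add $x\le x^j\le1$ for all $j$. For the union, use the disjunctive formulation of Balas [5]:
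$$\pi\ge0,\qquad\sum_j\pi_j=1,\qquad A_j(x^j,z^j)\le\pi_jb_j,\qquad0\le x^j\le\pi_j\mathbf 1,\qquad x=\sum_jx^j.$$
If program $j$ accepts $S$, take $\pi_j=1$ and set the variables of the other programs to zero. Conversely, $x_e=1$ forces $x^j_e=\pi_j$ for all $j$. Dividing by a positive $\pi_j$ shows that program $j$ accepts $S$. $\square$

A program *separates* the pair $(\alpha,\beta)$ if it rejects every edge of size $\alpha$ and accepts every stable set of size $\beta$. For $\beta<\alpha$, the single inequality $\sum_ex_e\le\beta$ does so.

For the other pairs we follow two ideas from circuit complexity and secret sharing. Negations are cheap on one layer of the cube (Berkowitz [7]), and the middle layers can be treated apart from the outer ones (Liu and Vaikuntanathan [15]). Let $\eta$ denote the binary entropy function.

**Lemma 5.** *Let $\alpha\le\beta$. Put $w=\beta-\alpha$, $V=\sum_{i\le2w}\binom di$ and $\rho=\min\{\alpha,d-\beta\}$. Then $(\alpha,\beta)$ is separated by programs of size at most*

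*a) $d^{O(1)}V^3\,2^{d/3}$, and*

*b) $d^{O(1)}2^{\eta(\rho/d)d/2}$.*

*Proof.* a) Partition $[d]$ into sets $D_1,D_2,D_3$ of size at most $\lceil d/3\rceil$. Greedily color the subsets of $[d]$ with $V$ colors, so that distinct sets at Hamming distance at most $2w$ have different colors. Let $X$ consist of the incidence vectors of the stable sets.

Fix nonnegative integers $a=(a_1,a_2,a_3)$ with sum $\alpha$, and colors $c=(c_1,c_2,c_3)$. Let $\mathcal F_k$ be the family of subsets of $D_k$ with size $a_k$ and color $c_k$. The program $\Pi_{a,c}$ has variables $\lambda^k_I\ge0$ for $I\in\mathcal F_k$, and constraints
$$\lambda^k_I\ge1-\sum_{e\in I}(1-x_e),\qquad\sum_{I\in\mathcal F_k}\lambda^k_I\le1,\qquad\sum_{k=1}^3\sum_{I\in\mathcal F_k}\lambda^k_I\chi_I\in P_X.$$
By Corollary 1 it has size $O(2^{d/3})$.

This program rejects every edge $E$ with $E\cap D_k\in\mathcal F_k$ for all $k$, since the last sum is then forced to be $\chi_E\notin P_X$.

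It accepts every stable set $S$ with $|S\cap D_k|\le a_k+w$ for all $k$. Indeed, two $a_k$-subsets of $S\cap D_k$ have distance at most $2w$, so $S$ contains at most one member of each $\mathcal F_k$. Put $x=\chi_S$, and let $\lambda^k_I$ be $1$ if $I\subseteq S$ and $0$ otherwise. The last sum is then the incidence vector of a subset of $S$, and hence lies in $X$.

Let $\Theta_{a,k}$ be the program $\sum_{e\in D_k}x_e\le a_k-1$. Using Lemma 4, form
$$\bigcap_a\Bigl(\Theta_{a,1}\cup\Theta_{a,2}\cup\Theta_{a,3}\cup\bigcap_c\Pi_{a,c}\Bigr).$$
An edge $E$ of size $\alpha$ is rejected by the term with $a_k=|E\cap D_k|$. Now let $S$ be stable of size $\beta$, and fix $a$. If no $\Theta_{a,k}$ accepts $S$, then $|S\cap D_k|\ge a_k$ for all $k$. This implies $|S\cap D_k|\le a_k+w$ for all $k$, so every $\Pi_{a,c}$ accepts $S$. Lemma 4 gives the stated size.

b) Let $D$ range over the $d$ cyclic intervals of length $\lfloor d/2\rfloor$ in $[d]$. For a $\rho$-set $Z$, the numbers $|Z\cap D|$ have an average between $(\rho-1)/2$ and $\rho/2$. They change by at most $1$ when $D$ is shifted. Hence some $D$ splits $Z$ into two parts of size at most $\rho/2+1$.

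For fixed $D$, let $I\subseteq D$ and $J\subseteq[d]\setminus D$ range over the sets of size at most $\rho/2+1$. Since $\rho\le d/2$, their total number $N$ is at most $d^{O(1)}2^{\eta(\rho/d)d/2}$.

If $\rho=\alpha$, take variables $\lambda_I,\mu_J\in[0,1]$ with
$$\lambda_I\ge1-\sum_{e\in I}(1-x_e),\qquad\mu_J\ge1-\sum_{e\in J}(1-x_e),\qquad\sum_{J:\ I\cup J\in H}\mu_J\le N(1-\lambda_I).$$
This program rejects every edge of the form $I\cup J$. It accepts every stable $S$: take $x=\chi_S$ and let $\lambda,\mu$ indicate containment in $S$. Take the intersection over all $D$.

If $\rho=d-\beta$, write $I\sim J$ when $[d]\setminus(I\cup J)$ is stable. Take probability vectors $\lambda,\mu$ with
$$x_e\le1-\sum_{I\ni e}\lambda_I-\sum_{J\ni e}\mu_J,\qquad\lambda_I\le\sum_{J:\ I\sim J}\mu_J.$$
The second family of inequalities comes from [13, Lemma 5]. Unit vectors show that $[d]\setminus(I\cup J)$ is accepted whenever $I\sim J$. Conversely, every solution has $\lambda_I,\mu_J>0$ for some $I\sim J$. Then $x_e<1$ on $I\cup J$, so only stable sets are accepted. Take the union over all $D$. $\square$

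### 4.2 The number of mandatory inequalities

Korshunov [14] proved that, as $d\to\infty$, all but a fraction $o(1)$ of the antichains in $2^{[d]}$ contain only sets whose size differs from $d/2$ by at most $2$.

**Theorem 5.** *For all but a fraction $o(1)$ of the clutters $H$ on $[d]$,*
$$\Omega\bigl(d^{-1/6}2^{d/3}\bigr)\le r(H)\le d^{O(1)}2^{d/3}.$$
*Moreover, there is a constant $\gamma<1/2$ such that $r(H)=O(2^{\gamma d})$ for every clutter on $[d]$.*

*Proof.* Let $\alpha$ range over the sizes of the edges, and $\beta$ over the sizes of the maximal stable sets. If $\Pi_{\alpha\beta}$ separates $(\alpha,\beta)$, then $\bigcap_\alpha\bigcup_\beta\Pi_{\alpha\beta}$ accepts all maximal stable sets and rejects all edges. So it accepts exactly the stable sets.

The maximal stable sets form an antichain that determines $H$. We can therefore apply Korshunov's theorem both to $H$ and to this antichain. For almost every $H$, all relevant pairs satisfy $\beta-\alpha\le4$, and Lemma 5a gives the upper bound.

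By Lemma 1, at most $2^{O((r+d)^3)}$ clutters have $r(H)\le r$. The middle layer alone contains $2^{\Omega(2^d/\sqrt d)}$ clutters. This gives the lower bound.

For an arbitrary clutter, use Lemma 5b when $\rho\le0.499d$. Its exponent is then at most $\eta(0.499)/2<1/2$. Otherwise $\beta-\alpha<0.002d$, so $V\le2^{\eta(0.004)d}\le2^{0.04d}$. Lemma 5a then gives an exponent of at most $1/3+0.12<1/2$. $\square$

## 5 IIS-hypergraphs and the Number of Polytopes

Take a polytope with facets labeled by $[m]$, and list for each vertex the facets that do not contain it. By [3, Lemma 3], these lists are the edges of an IIS-hypergraph. They also determine the face lattice. Let $t(m,n)$ be the number of hypergraphs that arise in this way from simple $n$-polytopes. Equivalently, $t(m,n)$ counts the combinatorial types of simple $n$-polytopes with $m$ labeled facets.

In (4), the constraints that carry a column of the table matter only at one vertex of a cube, so different columns do not interfere. The same device produces many face lattices.

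A *cut* of a polytope $Q$ is a nonempty set of vertices of the form $\{v\mid\varphi(v)>0\}$, where $\varphi$ is affine and nonzero at all vertices. Let $\tau(Q)$ be the number of cuts.

**Lemma 6.** *Let $Q$ and $G$ be simple polytopes with $f$ and $g$ facets. Suppose that $\dim G\ge2$ and that $G$ has at least $R$ vertices. Then*
$$t(f+g+R,\ \dim Q+\dim G)\ge\tau(Q)^R.$$

*Proof.* Fix distinct vertices $y_1,\dots,y_R$ of $G$. Let $h_j$ be an affine function that vanishes at $y_j$ and is positive on the rest of $G$. Given cuts of $Q$ defined by $\varphi_1,\dots,\varphi_R$, put
$$P=\{(z,y)\in Q\times G\mid\varepsilon\varphi_j(z)\le h_j(y)\text{ for }j=1,\dots,R\}.$$
For small $\varepsilon>0$, the $j$th new inequality is strict outside a small neighborhood of $Q\times\{y_j\}$. These neighborhoods are pairwise disjoint.

Each new inequality removes a vertex of $Q\times G$, and its hyperplane contains no vertex. Since $\dim G\ge2$, every old facet has relative interior points outside the neighborhoods. Hence $P$ is a simple polytope with $f+g+R$ facets.

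Let $v$ be a vertex of $Q$. The old facets through $(v,y_j)$ have a common point in $P$ exactly when $\varphi_j(v)<0$. So the labeled face lattice of $P$ determines all $R$ cuts. $\square$

To find a polytope with many cuts, we adapt Zuev's method for counting threshold functions [21].

**Lemma 7.** *Fix $L\ge1$. For large $q$, some product $Q$ of $L$ convex $q$-gons has $\tau(Q)=\Omega(q^{2L^2})$, where the constant depends only on $L$.*

*Proof.* Choose the polygons so that all their vertex coordinates are algebraically independent over $\mathbb Q$. Let $k=2L=\dim Q$.

Consider the ordered $k$-tuples of vertices of $Q$ that use $k$ different vertices in each polygon. There are $(q(q-1)\cdots(q-k+1))^L=\Omega(q^{kL})$ of them. By algebraic independence, each such tuple spans a hyperplane. It has an equation whose coefficients are all nonzero and lie in the field generated by the coordinates of the tuple.

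A vertex of $Q$ on this hyperplane can use only polygon vertices that occur in the tuple. Otherwise the equation would give an algebraic dependence. So the hyperplane contains at most $k^L$ vertices and arises from at most $k^{Lk}$ tuples. Thus the vertices of $Q$ span $\Omega(q^{kL})$ different hyperplanes.

In the space of affine functions on $\mathbb R^k$, consider the arrangement of the hyperplanes $\{\varphi\mid\varphi(v)=0\}$, one for each vertex $v$. It has $\tau(Q)+1$ regions. Every hyperplane spanned by vertices of $Q$ gives a different flat of this arrangement.

By Zaslavsky's theorem [20], the number of regions is the sum of the absolute values of the Möbius function over all flats. In a geometric lattice these values are nonzero integers. Hence there are at least as many regions as flats. $\square$

**Theorem 6.** *i. For fixed $n\ge6$ and $m\to\infty$,*
$$t(m,n)\ge(m!)^{2\lfloor n/2-2\rfloor^2-o(1)}.$$

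*ii. For all $n\ge4$ and $m\ge3n$, with absolute constants,*
$$\log t(m,n)=\Theta\bigl(mn^2\log(m/n)\bigr).$$

*Proof.* i. Let $L=\lfloor n/2-2\rfloor$ and $q=\lfloor m/\log m\rfloor$, and take $Q$ from Lemma 7. Let $G$ be a product of two $\lceil\sqrt m\rceil$-gons, multiplied by a segment if $n$ is odd. Then $G$ has at least $m$ vertices, while $Q$ and $G$ together have $o(m)$ facets. Apply Lemma 6 with $R=m-f-g=(1-o(1))m$. It gives $t(m,n)\ge m^{(2L^2-o(1))m}$.

ii. The signs of the minors of $(A\,|\,b)$ determine the vertex-facet incidences of a polytope $\{x\mid Ax\le b\}$. So the upper bound, which is that of [1, 11], follows from the count in Lemma 1.

For the lower bound, let $L=\lfloor n/4\rfloor$, $q=\lfloor m/n\rfloor\ge3$ and $p=n-1-2L$. Then $n/4\le p\le(n+1)/2$. Let $Q$ be the product of $L$ convex $q$-gons and a simplex with $p$ vertices. It has dimension $n-2$ and $f\le qL+p\le m/2$ facets.

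Choose a linear function $\psi$ with distinct values at the $q^L$ vertices of the product of polygons. Let $\lambda_1,\dots,\lambda_p$ be the barycentric coordinates of the simplex. Place each of $p$ numbers $\theta_i$ independently in one of the $q^L-1$ gaps between consecutive values of $\psi$. The functions $\psi-\sum_i\theta_i\lambda_i$ define different cuts, so
$$\tau(Q)\ge(q^L-1)^p\ge q^{Lp/2}.$$
Finally, let $G$ be a polygon with $\lceil(m-f)/2\rceil$ edges, and let $R=\lfloor(m-f)/2\rfloor\ge m/5$. Lemma 6 gives
$$\log t(m,n)\ge\tfrac12RLp\log q=\Omega\bigl(mn^2\log(m/n)\bigr).\qquad\square$$

The exponent in part i exceeds the exponent $n-2$ of [17] for every $n\ge8$. As $n$ grows, it is asymptotically half of Alon's upper bound. By polarity, the same bounds hold for simplicial polytopes with $m$ labeled vertices. Forgetting the labels costs at most a factor $m!$.

## 6 Concluding Remarks

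Sign patterns limit the IIS-hypergraph of $m$ inequalities in $n\le m$ variables to $O(mn^2\log(2m/n))$ bits of information. In the range of Theorem 3, a constant fraction of this amount can be prescribed freely and read off from one face of $P_{FS}(\Sigma)$. Theorem 6 shows that the face lattice of a simple polytope can carry the same order of information.

Two questions remain open here. For the worst-case value of $r(H)$, we have shown only that the exponent lies between $1/3$ and a constant slightly below $1/2$. Does every clutter have a model with $2^{d/3+o(d)}$ mandatory inequalities? For the number of polytopes, the exponent of $m!$ lies between $n^2/2-O(n)$ and $n^2$. What is the correct leading constant?
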